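# Reconstruction Time of Masked Noisy Gradients in Federated Logistic Regression after Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** A client in federated learning (FL) can defend its uploads by masking gradient coordinates and adding Gaussian noise. We ask how many rounds a passive eavesdropper, arriving after convergence, must overhear to reconstruct the client's whole data set. We consider full-batch regularized logistic regression with fixed masks, where every coordinate is uploaded by some other client and noiseless training converges linearly. For almost all data, the answer is not monotone in the noise level $\sigma$. For a fixed small error it has order $\sigma^2+\sigma^{-2(d-2)}$, up to data-dependent constants, with an integer $d\ge3$. The upper bound is attained by gradient matching, and the lower bound holds for every attack. With $M$ parameters and $4\le K\le M$ samples, $d=3$ if at least two coordinates are uploaded and $d=4$ if only one is. For $K>M\ge2$ and $K\ge4$, a parameter count gives $d$, except for a density-zero set of $K$ on which our two bounds have different exponents. The reason is that the noise keeps the global model moving and exposes higher derivatives of the local loss.

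**Keywords:** federated learning (FL); data leakage from gradient; gradient mask; identifiability

## 1 Introduction

In wireless federated learning (FL), a receiver near a client can overhear both the broadcast model and the client's gradient. It may then recover training samples by deep leakage from gradients (DLG) [2]. DING et al. [1] proposed a defense in two layers: each client masks part of its gradient and adds Gaussian noise. Their eavesdropper records one exchange at convergence. They measure leakage by $s/(K\sigma^2)$, where $s$ is the number of uploaded coordinates, $K$ is the number of samples and $\sigma^2$ is the noise variance.

We ask what happens if this eavesdropper keeps listening. A motionless model would show it the same masked gradient forever. However, the server aggregates the noise, so the model keeps visiting new points, and the client answers at each of them. The noise therefore has two opposite effects, and the leakage measure accounts for only one.

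Three lines of earlier work are relevant.

1) Provable reconstruction: WANG et al. [3] recovered a small batch from one gradient of a wide network by tensor decomposition, and Ref. [4] analyzed such attacks under defenses such as added noise. DRIOUICH et al. [5] considered passive listening over many rounds and proved that the local least-squares model can be recovered. Refs. [6–7] bounded reconstruction under differential privacy (DP) when the attacker knows all other samples. These results do not determine the listening time needed to recover a whole data set. The usual composition argument gives only a lower bound of order $\sigma^2$, which is vacuous for small noise.

2) Noise and sample complexity: That process noise excites a system and helps to identify it is a classical idea in control; see Ref. [8]. In orbit recovery and related latent-variable models, sample complexity is governed by the first order of moments that identifies the signal [9–10]. We use the same principle with derivatives in place of moments. Here the resulting cost diverges as the noise vanishes.

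3) Generic identifiability: Kruskal's theorem [13] covers linearly independent samples. For many more summands, BLOMENHOFER and CASAROTTI [11], using a theorem of MASSARENTI and MELLA [12], obtained identifiability close to the parameter count. Their setting is an invariant algebraic cone in an irreducible representation. Masked derivatives do not fit it, because the weights are fixed, the parametrization is transcendental and the representation is reducible. We adapt their stationarity argument, which they trace to Ådlandsvik and Nenashev. We then use a second-order comparison in the spirit of Lie's theory of translation manifolds.

Our contributions concern full-batch regularized logistic regression with $M\ge2$ parameters, $K\ge4$ samples and almost all data.

- We determine, to within about $4M$, how many samples are identified by the masked derivatives of order at most $d$, for every $d\ge3$ and every nonempty mask. For $K\le M$, we determine the required order exactly.
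- Under coverage and convergence assumptions, we bound the listening time after convergence from both sides, uniformly over $\sigma>0$. The bounds match, at order $\sigma^2+\sigma^{-2(d-2)}$, for $K\le M$ and for a density-one set of larger $K$. In particular, when the noise is small, increasing it can shorten the attack by an arbitrarily large factor.

Section 2 gives the model. Section 3 studies identifiability, and Section 4 derives the reconstruction time. Section 5 illustrates the results, and Section 6 concludes.

## 2 System Model and Problem Formulation

### 2.1 Federated Learning Model

A server and $N\ge2$ clients train a model $w\in\mathbb R^M$, $M\ge2$. Client $i$ holds $K_i$ samples $(x_{ik},y_{ik})$ with $y_{ik}=\pm1$. The loss depends only on the signed samples $z_{ik}=y_{ik}x_{ik}$, which lie in the closed ball $\mathbb B$ of radius $R$ about the origin:

$$F_i(w)=\frac1{K_i}\sum_{k=1}^{K_i}\ell(z_{ik}^Tw)+\frac\mu2\|w\|^2,\qquad \ell(t)=\log(1+e^{-t}).\tag{1}$$

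We will use the identities

$$\ell'(t)+\ell'(-t)=-1,\qquad \ell''=-\ell'(1+\ell'),\qquad \ell'''(t)=-\tanh(t/2)\,\ell''(t).\tag{2}$$

### 2.2 Defense Method

As in Ref. [1], client $i$ has a mask $u_i\in\{0,1\}^M$. We take the masks to be fixed and the gradients to be full-batch, as in the convergence analysis there. In round $j$,

$$\tilde g_i^j=u_i\odot\nabla F_i(w^j)+n_i^j,\qquad w^{j+1}=w^j-\eta\sum_{i=1}^N\omega_i\tilde g_i^j,\tag{3}$$

where $\omega_i=K_i/\sum_{i'}K_{i'}$ and the $n_i^j\sim N(0,\sigma^2I)$ are independent. The initial point $w^0$ is fixed. If $\Psi$ denotes the noiseless update, then

$$w^{j+1}=\Psi(w^j)+\beta\sigma\xi^j,\qquad \beta=\eta\Big(\sum_i\omega_i^2\Big)^{1/2},\tag{4}$$

with independent standard Gaussian vectors $\xi^j$.

### 2.3 Threat Model

The victim is client 1. We write $K=K_1\ge4$ and $Z=(z_1,\dots,z_K)$ for its data. The support of $u_1$ is $S$, and $s=|S|\ge1$. The eavesdropper knows $K$, $S$, $\mu$ and $R$, and records $(w^j,\tilde g_1^j)$ for $J\le j<J+T$. It can therefore compute

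$$r^j=(\tilde g_1^j-\mu w^j)_S=g_Z(w^j)+\sigma\zeta^j,\qquad g_Z(w)=\frac1K\sum_{k=1}^K\ell'(z_k^Tw)\,z_{k,S},\tag{5}$$

where $\zeta^j$ is standard Gaussian in $\mathbb R^s$. The DLG objective, summed over rounds, gives the attack

$$\hat Z\in\arg\min_{Z'\in\mathbb B^K}\sum_{j=J}^{J+T-1}\|r^j-g_{Z'}(w^j)\|^2.\tag{6}$$

The error is $\operatorname{dist}(Z,Z')=\min_\pi\max_k\|z_k-z'_{\pi(k)}\|$, where $\pi$ ranges over permutations.

### 2.4 Problem Formulation

We seek the order in $\sigma$ of the smallest $T$ that allows a fixed small error. It is governed by the derivatives of $g_Z$ at the limit $\bar w$ of noiseless training.

Let $\mathcal A_d$ be the set of multi-indices $\alpha$ with $|\alpha|\le d$ and $\alpha_m\ge1$ for some $m\in S$. Its size is

$$D_d=\binom{M+d}{d}-\binom{M-s+d}{d}.\tag{7}$$

Define

$$\varphi(z)=\big(\ell^{(|\alpha|)}(z^T\bar w)\,z^\alpha\big)_{\alpha\in\mathcal A_d},\qquad \Phi_d(Z)=\sum_{k=1}^K\varphi(z_k).\tag{8}$$

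Knowing $\Phi_d(Z)$ is equivalent to knowing the Taylor polynomial of degree $d-1$ of $g_Z$ at $\bar w$.

For $K\le M$, set $d_-=d_+=3$ if $s\ge2$, and $d_-=d_+=4$ if $s=1$. For $K>M$, set

$$d_-=\min\{d\ge3:D_d\ge KM\},\qquad d_+=\min\{d\ge3:D_d>KM+4M^2\}.\tag{9}$$

These differ only if $D_d/M-4M\le K\le D_d/M$ for some $d$. Since $D_d\ge d(d+1)/2$, such $K$ have density zero for fixed $M$ and $s$.

## 3 Analysis of Data Identifiability

In this section $\bar w$ is any fixed nonzero vector, and $t_k=z_k^T\bar w$.

**Theorem 1:** Let $M\ge2$, $K\ge4$, $s\ge1$ and $\bar w\ne0$. For almost every $Z\in(\mathbb R^M)^K$:

(a) there are $Z'\ne Z$ arbitrarily close to $Z$ with $\Phi_{d_--1}(Z')=\Phi_{d_--1}(Z)$;

(b) every $Z'$ with $\Phi_{d_+}(Z')=\Phi_{d_+}(Z)$ is a permutation of $Z$.

### 3.1 Proof of Part (a)

It suffices to show that the analytic map $\Phi_{d_--1}$ has maximal rank below $KM$. That rank is attained on an open set of full measure, where the constant rank theorem gives fibers of positive dimension.

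If $K>M$, then $D_{d_--1}<KM$. This follows from Eq. (9) when $d_-\ge4$, and from $D_2\le M(M+3)/2$ when $d_-=3$.

If $K\le M$, then on a dense open set we can write $z_k=(a_k,Ba_k)$ with $a_k\in\mathbb R^K$ and $B\in\mathbb R^{(M-K)\times K}$ depending smoothly on $Z$. The map $\Phi_2$ is a smooth function of

$$B,\qquad \sum_k\ell'(t_k)a_k,\qquad \sum_k\ell''(t_k)a_ka_k^T.$$

These are $KM-K(K-3)/2\le KM-2$ numbers. If $S=\{m\}$, then $\Phi_3$ is a smooth function of

$$B,\qquad \sum_k\ell'(t_k)z_{k,m},\qquad \sum_k\ell''(t_k)z_{k,m}a_k,\qquad \sum_k\ell'''(t_k)z_{k,m}a_ka_k^T,$$

which are at most $KM-1$ numbers. ∎

### 3.2 Proof of Part (b) for $K\le M$

For $t\ne0$, we first note that

$$c^j\ell^{(j)}(ct)=\ell^{(j)}(t)\ \text{ for } j=2,3\quad\Longrightarrow\quad c=\pm1.\tag{10}$$

Indeed, dividing the two equations gives $|c|\tanh(|ct|/2)=\tanh(|t|/2)$, and the left side is strictly increasing in $|c|$. Also, by Eq. (2),

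$$\text{the entries of }\varphi(-z)-\varphi(z)\text{ with }|\alpha|=1\text{ form the vector }z_S.\tag{11}$$

We use the following case of Kruskal's theorem [13]. Suppose that the $a_k$ are linearly independent and the $b_k$ are pairwise linearly independent. Then $\sum_{k\le K}a_k\otimes a_k\otimes b_k$ has only one expression as a sum of $K$ tensors of rank at most one, up to order.

If $s\ge2$, then $\Phi_3$ determines $\sum_k\ell'''(t_k)z_k\otimes z_k\otimes z_{k,S}$. If $S=\{m\}$, then $\Phi_4$ determines $\sum_k\ell^{(4)}(t_k)z_{k,m}z_k^{\otimes3}$. In either case the theorem applies for almost every $Z$, and gives $z'_k=c_kz_k$ after relabeling.

For each $j\in\{2,3\}$, the tensors $z_k^{\otimes(j-1)}\otimes z_{k,S}$ are linearly independent. Comparing the entries of order $j$ and using Eq. (10) gives $c_k=\pm1$. Eq. (11) then gives $\sum_{k:c_k=-1}z_{k,S}=0$. For almost every $Z$, this forces all $c_k=1$. ∎

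### 3.3 An Interpolation Lemma

Fix $d\ge3$, and let $V$ be the span of the monomials $x^\alpha$, $\alpha\in\mathcal A_d$. For a pair $y=(z,v)\in\mathbb R^{2M}$ and a subspace $U\subseteq V$, put

$$E_y\phi=(\nabla\phi(z),\nabla^2\phi(z)v),$$

$$\mathcal N(U,z)=\{v:\nabla^2\phi(z)v=0\text{ for all }\phi\in U\text{ with }\nabla\phi(z)=0\}.$$

In this subsection, "generic" means outside a proper algebraic subset. Let $U_b\subseteq V$ be the common kernel of $E_{y_1},\dots,E_{y_b}$ for generic pairs. For a further generic $y=(z,v)$, let

$$\rho_b=\dim E_y(U_b)=\dim U_b-\dim U_{b+1},\qquad \nu_b=\dim\mathcal N(U_b,z).$$

Then $\rho_b$ is nonincreasing, $\nu_b$ is nondecreasing, and $\rho_b=0$ only if $U_b=0$. For $m\in S$, the space $V$ contains $x_m$ times every polynomial of degree at most two. It therefore realizes every gradient and Hessian at a point with $z_m\ne0$. In particular, $\rho_0=2M$.

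**Lemma 1:** If $b\ge1$ and $D_d-2bM>4M^2-M$, then $\rho_0=\dots=\rho_b=2M$ and $\nu_b=0$.

*Proof.* Steps 1–3 hold for every $b\ge1$ and also for $M=1$. Let $W_b$ be the span of the kernels $U_b$ over all tuples at which their dimension is minimal. The kernel varies continuously there, so any dense set of such tuples has the same span. Call a variable $x_m$ *free* if $m\notin S$. When $s=M$, call every variable free and identify $V$ with polynomials modulo constants.

*Step 1.* We show that if the generic $U_b$ contains a polynomial depending on a free variable $x_m$, then

$$E_y(W_b)=\mathbb R^{2M}\quad\text{and}\quad\mathcal N(W_b,z)=0\quad\text{for generic }y.\tag{12}$$

Let $\lambda$ be an affine function. For small $\delta$, the substitution $x_m\mapsto x_m+\delta\lambda(x)$ preserves $V$ and permutes the kernels, so it preserves $W_b$. Differentiating in $\delta$ shows that $\lambda h\in W_b$ for every $h\in\partial_mW_b$.

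The space $\partial_mW_b$ contains a nonzero polynomial vanishing at the base point of $y_1$. Since that point is generic, the space has dimension at least two. The ratio of two independent members is nonconstant. Hence, for generic $(z,v)$, there are $h_0,h\in\partial_mW_b$ with $h_0(z)\ne0$, $h(z)=0$ and $a^Tv\ne0$, where $a=\nabla h(z)$.

Take $\lambda(x)=e^T(x-z)$ with $e\in\mathbb R^M$. At $z$, the polynomial $\lambda h_0$ has gradient $h_0(z)e$. The polynomial $\lambda h$ has zero gradient and Hessian $ea^T+ae^T$. The map $e\mapsto(a^Tv)e+(e^Tv)a$ is invertible, which proves the first assertion. If $v'\in\mathcal N(W_b,z)$, taking $e=v'$ gives

$$0=a^T(v'a^T+av'^T)v'=(a^Tv')^2+\|a\|^2\|v'\|^2,$$

so $v'=0$.

*Step 2.* We use the exchange argument of Ref. [11]. Suppose that $\rho_b=\rho_{b+1}$. For $b+1$ generic pairs, the image under $E_y$ of their common kernel is unchanged when any one pair is dropped. Replacing pairs one at a time shows that $E_y(U_b)$ is the same for any two generic tuples. Thus $E_y(U_b)=E_y(W_b)$.

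Next suppose that $\rho_{b+1}=2M$ and $\nu_b=\nu_{b+1}$. A vector $v$ lies in $\mathcal N(U,z)$ exactly when some matrix $\Gamma$ satisfies

$$\nabla^2\phi(z)v=\Gamma\nabla\phi(z)\quad\text{for all }\phi\in U.$$

For $U_b$ and $U_{b+1}$ the gradients span $\mathbb R^M$, so $\Gamma$ is determined by $v$. The two spaces of solutions $(v,\Gamma)$ are nested and have equal dimension. By the same exchange, they do not depend on the generic tuple. Each relation is linear in $\phi$, so it holds on $W_b$. Thus $\mathcal N(U_b,z)=\mathcal N(W_b,z)$.

*Step 3.* We show that $0<\rho_b=\rho_{b+1}<2M$ is impossible. By Steps 1 and 2, $U_b$ would depend on no free variable. If $s=M$, this gives $U_b=0$, a contradiction.

If $s<M$, then $U_b$ and all later kernels equal those of the same problem in the $s$ variables $x_S$. That problem has ambient dimension $D'_d=\binom{s+d}{d}-1$. The case just proved forces its $b$-th rank, and hence all its earlier ranks, to equal $2s$. Therefore $\dim U_b=D'_d-2bs$.

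Counting monomials that involve exactly one variable outside $S$, to the power one or two, gives

$$D_d-D'_d\ge(M-s)(D'_{d-1}+D'_{d-2})\ge(M-s)(D'_{d-1}+1)\ge(M-s)D'_d/s.$$

So $D'_d\le sD_d/M$, and

$$\dim U_b\le\frac sM(D_d-2bM)\le\frac sM\dim U_b.$$

Again $U_b=0$, a contradiction. Once below $2M$, the ranks therefore decrease strictly to zero. Since $\dim U_j=\sum_{i\ge j}\rho_i$, we obtain

$$\rho_j<2M\quad\Longrightarrow\quad\dim U_j\le M(2M-1).\tag{13}$$

*Step 4.* The hypothesis gives $\dim U_{b+M}\ge D_d-2(b+M)M>M(2M-1)$. By Eq. (13), $\rho_j=2M$ for all $j\le b+M$. If $\nu_b>0$, then $1\le\nu_b\le\dots\le\nu_{b+M}\le M$, so $\nu_j=\nu_{j+1}$ for some $b\le j<b+M$. Since $\rho_j=2M$, the space $U_j$ depends on every variable. Steps 1 and 2 give $\nu_j=0$, a contradiction. ∎

### 3.4 Proof of Part (b) for $K>M$

Let $d=d_+$, and let $\tilde V$ be the span of the entries of $\varphi$. Call $(Z,v)$ *good* for a space of functions if the following hold.

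- G1: The $(K+1)M$ functionals $\nabla\phi(z_1),\dots,\nabla\phi(z_K),\nabla^2\phi(z_2)v$ are linearly independent.
- G2: The Hessians at $z_1$ of the functions in their common kernel have no common nonzero null vector.
- G3: Every gradient and Hessian at $z_1$ is realized by some function in the space.

Goodness is the nonvanishing of one polynomial in $v$ and the first two derivatives of the spanning functions at the $z_k$. To see this, use Gram determinants for G1 and G3. Under G1, the orthogonal projection onto the kernel is rational in these entries, with the first Gram determinant as denominator. Then G2 says that the squared Hessians of the projected spanning functions have a nonsingular sum. In particular, goodness is an open condition.

**Lemma 2:** Almost every $(Z,v)$ is good for $\tilde V$.

*Proof.* We first find a good configuration for $V$. Lemma 1 applies with $b=\lceil K/2\rceil$. Take generic $z_1$, $y_1=(z_2,v)$ and $y_2,\dots,y_b$. Replace each $y_i=(z,v')$, $i\ge2$, by gradient conditions at the two points $z$ and $z+\delta v'$. After taking difference quotients, these conditions converge to $E_{y_i}$ as $\delta\to0$. Hence G1 and G2 hold with $2b$ points for small $\delta$, and they persist if a surplus point is dropped. G3 was noted before Lemma 1.

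By Eq. (2), every $\ell^{(j)}$ with $j\ge1$ is a polynomial in $\ell'$. Goodness for $\tilde V$ therefore reads

$$Q(Z,v,\ell'(t_1),\dots,\ell'(t_K))\ne0$$

for a polynomial $Q$. The same $Q$ serves for any shifted loss $\ell(\cdot+t_0)$. Choose $t_0$ with $\ell^{(j)}(t_0)\ne0$ for $1\le j\le d$. For the shifted loss,

$$\frac{\varphi_\alpha(\delta x)}{\delta^{|\alpha|}\ell^{(|\alpha|)}(t_0)}\longrightarrow x^\alpha\qquad(\delta\to0)$$

locally in $C^2$. A rescaled good configuration for $V$ is thus good for the shifted loss, so $Q$ is not the zero polynomial.

Since $\bar w\ne0$, the functions $e^{t_1},\dots,e^{t_K}$ are algebraically independent over the polynomials in $(Z,v)$. As $\ell'(t)=-1/(1+e^t)$, the analytic function $Q(Z,v,\ell'(t_1),\dots,\ell'(t_K))$ is not identically zero. ∎

By Fubini's theorem, we can fix a basis $v_1,\dots,v_M$ and an open set $\Omega$ of full measure on which $(Z,v_m)$ is good for every $m$ and every ordering of $Z$. We also require on $\Omega$ that all $z_{k,m}$, all $t_k$ and all $d\ell^{(d)}(t_k)+t_k\ell^{(d+1)}(t_k)$ be nonzero.

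We use two consequences of the o-minimality of the real exponential field [14–15]. A definable set is measurable, and has interior if it is not null. A definable relation over an open set has a definable selection, which is $C^2$ on some open subset.

If part (b) failed, there would thus be a product of open balls in $\Omega$ and a $C^2$ map $\psi$ on it such that $\Phi_d\circ\psi=\Phi_d$ and $Z'=\psi(Z)$ is never a permutation of $Z$. By G1, the differential of $\Phi_d$ at $Z$ is injective, so the Jacobian $A$ of $\psi$ is invertible. After shrinking the domain, $\psi$ takes values in $\Omega$. We derive a contradiction in three steps.

*Step 1: The two block structures commute.* Let $\phi\in\tilde V$ be critical at every $z_k$. Differentiating $\sum_k\phi(z_k)=\sum_k\phi(z'_k)$ once shows that $\phi$ is critical at every $z'_k$. Differentiating twice gives

$$H=A^TH'A,\qquad H=\operatorname{diag}(\nabla^2\phi(z_k)),\quad H'=\operatorname{diag}(\nabla^2\phi(z'_k)).$$

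Let $\Pi_n$ project onto the $n$-th block, and put $P=P^{(n)}=A^{-1}\Pi_nA$. Then $HP=P^TH$, that is,

$$\nabla^2\phi(z_k)P_{kl}=P_{lk}^T\nabla^2\phi(z_l).\tag{14}$$

For $k\ne l$, apply this to $v_m$ and restrict to those $\phi$ with $\nabla^2\phi(z_l)v_m=0$. G2 gives $P_{kl}v_m=0$. Hence every $P^{(n)}$ is block diagonal.

*Step 2: Each sample moves only one sample.* Fix $k$. The blocks $P^{(n)}_{kk}$ are projections that sum to $I$. Their ranks are constant by continuity and sum to $M$. They equal the ranks of the matrices $\partial z'_n/\partial z_k$.

Vary only $z_k$. By the constant rank theorem, $z'_n$ is locally a function of a vector $a_n(z_k)$ with $\operatorname{rank}P_{kk}^{(n)}$ entries. Since $A$ is invertible, $(a_1,\dots,a_K)$ is a local $C^2$ coordinate system for $z_k$. In these coordinates, every $\phi\in\tilde V$ has the form

$$\phi(z_k)=\sum_n\phi(z'_n(a_n))+\text{constant}.$$

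If two of the ranks were positive, a mixed second derivative would vanish for every $\phi$, contrary to G3. So $z_k$ moves exactly one $z'_n$, and this assignment is a bijection because $A$ is invertible. After relabeling, $z'_k=\psi_k(z_k)$, and $\varphi(\psi_k(z))-\varphi(z)$ is constant.

*Step 3: Each $\psi_k$ is the identity.* Put $z'=\psi_k(z)$, $t=z^T\bar w$ and $t'=z'^T\bar w$. Every $\phi\in\tilde V$ that is critical at $z$ is critical at $z'$. If $z'\notin\mathbb Rz$, choose a linear $\lambda$ with $\lambda(z)=0$ and $\lambda(z')=1$, and take $m\in S$. The function

$$\phi(x)=\ell^{(d)}(x^T\bar w)\,x_m\lambda(x)^{d-1}$$

lies in $\tilde V$ and is critical at $z$. However, $z'^T\nabla\phi(z')=z'_m\big(d\ell^{(d)}(t')+t'\ell^{(d+1)}(t')\big)\ne0$. Therefore $z'=c(z)z$.

It follows that $\big(c^j\ell^{(j)}(ct)-\ell^{(j)}(t)\big)z^\alpha$ is constant for each $\alpha\in\mathcal A_d$ with $|\alpha|=j$. For $j=2,3$ there are at least two such monomials, and their ratio is nonconstant, so the bracket vanishes. By Eq. (10) and continuity, $c\equiv1$ or $c\equiv-1$. Eq. (11) excludes $c\equiv-1$, because $z_S$ is not constant. Thus $\psi(Z)$ is a permutation of $Z$, a contradiction. Theorem 1 follows. ∎

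## 4 Analysis of Reconstruction Time

We make two assumptions.

- A1: $\mu>0$, $0<\eta\mu\le1$, and every coordinate is uploaded by some client other than the victim.
- A2: Noiseless training converges linearly. That is, for some $\bar w$, $C_0$ and $q<1$, we have $\|\Psi^j(w)-\bar w\|\le C_0q^j\|w-\bar w\|$ for all $w$ and $j$.

Under A1, the map $\Psi$ is a contraction for all data if $\mu\min_m\sum_i\omega_iu_{i,m}>R^2/4$. It is also a contraction if no coordinate is masked and $\eta\le1/(\mu+R^2/4)$. In both cases A2 holds. Define

$$\tau_d(\sigma)=\sigma^2+\sigma^{-2(d-2)}.\tag{15}$$

**Theorem 2:** Consider the model of Section 2 under A1. For almost every choice of all clients' data that satisfies A2, there are constants $C_1,c,\varepsilon_0>0$, constants $C_\varepsilon$ for $\varepsilon>0$, and a data set $Z'\in\mathbb B^K$ with $\operatorname{dist}(Z,Z')>2\varepsilon_0$, such that the following hold for all $\sigma>0$ and all $J\ge C_1\log(2+1/\sigma)$.

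(a) If $T\ge C_\varepsilon\tau_{d_+}(\sigma)$, then with probability at least $0.9$, every minimizer in Eq. (6) satisfies $\operatorname{dist}(\hat Z,Z)<\varepsilon$.

(b) If $1\le T\le c\,\tau_{d_-}(\sigma)$, the recordings under $Z$ and $Z'$ are within total variation distance $0.1$. Hence no attack achieves error at most $\varepsilon_0$ with probability above $0.55$ on both data sets, even if it knows the other clients' data.

The condition on $J$ says that training has reached its noise floor. Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the data and the fixed parameters, and in Section 4.2 on $\varepsilon$. They never depend on $\sigma$, $J$ or $T$.

### 4.1 The Limit Point and the Fluctuations

Theorem 1 holds for fixed $\bar w$, whereas here $\bar w$ depends on the data. The next lemma handles this dependence.

**Lemma 3:** For almost all data satisfying A2, we have $\bar w\ne0$, and both conclusions of Theorem 1 hold at $(\bar w,Z)$.

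*Proof.* The exceptional pairs $(\bar w,Z)$ form a definable set, which is null by Theorem 1 and Fubini's theorem. Let $L$ be the Jacobian of $\Psi$ at $\bar w$. A2 gives $\|L^j\|\le C_0q^j$, so $I-L$ is invertible. The relevant fixed points therefore lie on countably many local analytic branches over the data, on each of which $I-L$ is invertible.

On one branch, consider a sample $z$ of a client $i\ne1$, and put $t=z^T\bar w$. The partial derivative of $\Psi$ in $z$ is a nonzero multiple of

$$\operatorname{diag}(u_i)\big[\ell'(t)I+\ell''(t)z\bar w^T\big].$$

The bracket is singular only if $\ell'(t)+t\ell''(t)=0$, an equation whose roots are isolated and nonzero. In that case the bracket annihilates $z$. Scaling $z$ then leaves $\bar w$ fixed to first order and changes $t$ at the rate $t\ne0$. Such data therefore lie on countably many hypersurfaces.

Elsewhere, A1 shows that the derivative of $\bar w$ in the other clients' data is onto. The map from the data to $(\bar w,Z)$ is then a submersion, so preimages of null sets are null. ∎

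We also discard a further null set of data. We may then assume that the $z_k$ are interior to $\mathbb B$ and pairwise linearly independent, and that no nonempty subfamily of the $z_{k,S}$ sums to zero.

Put $\theta^j=(w^j-\bar w)/\sigma$. Let $\mathcal F_j$ be generated by the noise of the rounds before $j$.

**Lemma 4:** There is $q_1<1$ such that, for every $p\ge1$,

$$\big(\mathbb E\|w^j-\bar w\|^p\big)^{1/p}\le C_p(q_1^j+\sigma).\tag{16}$$

If $C_1$ is large enough, then for any finite family of balls there are $c,C>0$ with the following property. For $T\ge C$, with probability at least $0.95$, each ball contains $\theta^j$ in at least $cT$ of the recorded rounds.

*Proof.* Choose $n$ with $C_0q^n\le1/4$. Since $\Psi$ is Lipschitz,

$$\|w^{j+n}-\bar w\|\le\tfrac14\|w^j-\bar w\|+C\sigma\sum_{i<n}\|\xi^{j+i}\|.$$

Iterating and using Minkowski's inequality gives Eq. (16). For large $C_1$, all moments of $\theta^j$ are therefore bounded uniformly over $\sigma$ and $j\ge J-1$.

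Given $\mathcal F_{j-1}$, we have $\theta^j\sim N(m^j,\beta^2I)$ with $\|m^j\|\le C\|\theta^{j-1}\|$. By Markov's inequality, with probability at least $0.98$, at least half of the recorded rounds have $\|m^j\|\le C$. In each such round, every ball of the family has conditional probability at least $c$. For each ball, the number of visits minus the sum of the conditional probabilities is a martingale with variance at most $T$. Chebyshev's inequality and a union bound give the claim. ∎

### 4.2 Proof of the Upper Bound

Let $d=d_+$. In this subsection $Z'$ ranges over the compact set $\mathcal Z=\{Z'\in\mathbb B^K:\operatorname{dist}(Z,Z')\ge\varepsilon\}$. Put

$$h(\theta)=g_{Z'}(\bar w+\sigma\theta)-g_Z(\bar w+\sigma\theta).$$

For $\sigma\le1$, let $a=a(Z',\sigma)$ be the Euclidean norm of the coefficients of the Taylor polynomial of degree $d-1$ of $h$ at zero. For $\sigma>1$, let $a=1$. Theorem 1(b) and compactness give

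$$a\ge c\min(1,\sigma)^{d-1}.\tag{17}$$

*Step 1: The signal.* We claim that every sequence of functions $h/a$ has a subsequence that converges uniformly, on some ball, to a continuous function without zeros. We may assume that $Z'$ converges in $\mathcal Z$ and that $\sigma\to\sigma_*\in[0,\infty]$.

If $\sigma_*=0$, the Taylor remainder is $O(\sigma^d\|\theta\|^d)$, which is $o(a)$ on bounded sets. A subsequence therefore converges to a nonzero polynomial. If $0<\sigma_*<\infty$, a subsequence converges to an analytic function whose Taylor polynomial is nonzero by Theorem 1(b).

If $\sigma_*=\infty$, write $Z'$ for the limiting data set. The functions converge locally uniformly, off finitely many hyperplanes, to $g^\infty_{Z'}-g^\infty_Z$, where

$$g_Z^\infty(\theta)=-\frac1K\sum_kz_{k,S}\mathbf 1\{z_k^T\theta<0\}.$$

Suppose that this limit vanishes off those hyperplanes. The function $g_Z^\infty$ jumps across $K$ distinct hyperplanes, so $z'_k=c_kz_k$ after relabeling. Comparing the jumps gives $|c_k|=1$. The limit is then $K^{-1}\sum_{k:c_k=-1}z_{k,S}$, so all $c_k=1$. This contradicts $Z'\in\mathcal Z$ and proves the claim.

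Consequently, there are finitely many balls and a constant $c$ such that each $h/a$ has norm at least $c$ throughout one of them. Otherwise, enumerate the rational balls and choose the $n$-th function so that its norm drops below $1/n$ somewhere in each of the first $n$ balls. This sequence would violate the claim.

For $T\ge C$, Lemma 4 now gives, with probability at least $0.95$,

$$\sum_j\|h(\theta^j)\|^2\ge cTa^2\quad\text{for all }Z'\in\mathcal Z.\tag{18}$$

*Step 2: The noise.* We show that for $T\ge\sigma^2$,

$$\mathbb E\sup_{Z'\in\mathcal Z}\frac1a\Big|\sum_j\langle\zeta^j,h(\theta^j)\rangle\Big|\le C\sqrt T.\tag{19}$$

For $\sigma>1$, put $f(z,\theta)=z_S\,\ell'(z^T(\bar w+\sigma\theta))$. For $\sigma\le1$, put

$$f(z,\theta)=z_S(z^T\theta)^d\int_0^1\frac{(1-t)^{d-1}}{(d-1)!}\,\ell^{(d+1)}(z^T\bar w+t\sigma z^T\theta)\,dt.$$

In the first case, $h=K^{-1}\sum_k\big(f(z'_k,\cdot)-f(z_k,\cdot)\big)$. In the second case, $h$ is its Taylor polynomial plus $\sigma^d$ times this sum, and $\sigma^d\le Ca$. The polynomial part obeys Eq. (19), because each martingale $\sum_j\zeta^j(\theta^j)^\alpha$ with $|\alpha|<d$ has second moment at most $CT$.

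It remains to bound $\mathbb E\sup_{z\in\mathbb B}|X(z)|$, where $X(z)=T^{-1/2}\sum_j\langle\zeta^j,f(z,\theta^j)\rangle$. Let $p=2M+2$. Since $X(0)=0$, Kolmogorov's continuity criterion [17, Theorem I.2.1] bounds this expectation by a constant, provided that on a cube containing $\mathbb B$,

$$\mathbb E|X(z)-X(z')|^p\le C\|z-z'\|^{p/2}.\tag{20}$$

Rosenthal's inequality [16, Theorem 2.12] states that martingale differences $Y_j$ satisfy

$$\mathbb E\Big|\sum_jY_j\Big|^p\le C_p\Big\{\mathbb E\Big(\sum_j\mathbb E[Y_j^2\mid\text{past}]\Big)^{p/2}+\sum_j\mathbb E|Y_j|^p\Big\}.$$

Put $\Delta_j=f(z,\theta^j)-f(z',\theta^j)$. Then $Y_j=\langle\zeta^j,\Delta_j\rangle$ is $\mathcal F_{j+1}$-measurable and has mean zero given $\mathcal F_{j-1}$. Treating even and odd $j$ separately, we bound the left side of Eq. (20) by

$$C\max_j\mathbb E\big(\mathbb E[\|\Delta_j\|^2\mid\mathcal F_{j-1}]\big)^{p/2}+CT^{1-p/2}\max_j\mathbb E\|\Delta_j\|^p.\tag{21}$$

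For $\sigma\le1$, we have $\|\Delta_j\|\le C\|z-z'\|(1+\|\theta^j\|)^{d+1}$, and Eq. (20) follows.

For $\sigma>1$, $\Delta_j$ is bounded. With $z_t=z'+t(z-z')$, we therefore have

$$\|\Delta_j\|^2\le C\|\Delta_j\|\le C\|z-z'\|\int_0^1\big(1+\|z_t\|\,\|w^j\|\,\ell''(z_t^Tw^j)\big)\,dt.\tag{22}$$

Given $\mathcal F_{j-1}$, the vector $w^j/\sigma$ is Gaussian with covariance $\beta^2I$. Integrate over its component $\upsilon$ along $z_t$, and use $\int\kappa\,\ell''(\kappa\upsilon)\,d\upsilon\le1$ with $\kappa=\sigma\|z_t\|$. A Gaussian density remains bounded when multiplied by the distance to its mean. Hence the integrand in Eq. (22) has conditional expectation at most $C(1+\|m^j\|)$. This bounds the first term of Eq. (21) by $C\|z-z'\|^{p/2}$.

Eq. (22) also gives $\mathbb E\|\Delta_j\|^p\le C(\sigma\|z-z'\|)^{p/2}$. Since $T^{1-p/2}\sigma^{p/2}\le\sigma^{2-p/2}\le1$, the second term obeys the same bound. This proves Eq. (19).

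*Step 3: Comparison.* A minimizer $Z'$ in Eq. (6) fits the recording at least as well as $Z$, so

$$\sum_j\|h(\theta^j)\|^2\le2\sigma\sum_j\langle\zeta^j,h(\theta^j)\rangle.$$

Combine Eqs. (18) and (19) with Markov's inequality. On an event of probability at least $0.9$, a minimizer in $\mathcal Z$ would satisfy $cTa^2\le C\sigma a\sqrt T$. By Eq. (17), this gives $T\le C\tau_d(\sigma)$. Taking $C_\varepsilon$ large excludes it. Since $\tau_d(\sigma)\ge\max(1,\sigma^2)$, the same choice ensures the conditions on $T$ used above. ∎

### 4.3 Proof of the Lower Bound

Let $d=d_-$. By Theorem 1(a), choose $Z'\in\mathbb B^K$ close to $Z$ with $\operatorname{dist}(Z,Z')>0$ and $\Phi_{d-1}(Z')=\Phi_{d-1}(Z)$. Put $\varepsilon_0=\operatorname{dist}(Z,Z')/3$. Taylor's theorem and the boundedness of $g_Z$ and $g_{Z'}$ give

$$\|g_{Z'}(w)-g_Z(w)\|\le C\min(1,\|w-\bar w\|^{d-1}).\tag{23}$$

Let $\Psi'$ be the noiseless update under $Z'$. Since $d\ge3$, it has the same fixed point $\bar w$ and the same Jacobian $L$ there. Moreover,

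$$\|\Psi'(w)-\Psi(w)\|\le C\|Z'-Z\|\,\|w-\bar w\|,$$

with $C$ independent of $Z'$. This follows from smoothness when $\|w-\bar w\|\le1$, and from $\|\partial_Zg_Z(w)\|\le C(1+\|w\|)$ otherwise. With $n$ as in Lemma 4 and $Z'$ close enough to $Z$, we get $\|\Psi'^n(w)-\bar w\|\le\frac12\|w-\bar w\|$. So Eq. (16) also holds under $Z'$, after increasing $q_1<1$ if necessary.

We may give the eavesdropper the uploads of all clients during the recorded rounds. Let $\mathbb P$ and $\mathbb P'$ be the laws of this recording under $Z$ and $Z'$. Let $\mathbb P''$ be its law when the victim uses $Z$ before round $J$ and $Z'$ from round $J$ on. The chain rule for relative entropy and Eqs. (16) and (23) give

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P'')=\sum_j\frac{\mathbb E\|g_{Z'}(w^j)-g_Z(w^j)\|^2}{2\sigma^2}\le\frac{CT\min(1,\sigma)^{2(d-1)}}{\sigma^2}\le\frac{CT}{\tau_d(\sigma)}.\tag{24}$$

The laws $\mathbb P''$ and $\mathbb P'$ differ only through the law of $w^J$. Run training under $Z$ and $Z'$ with the same noise, and put $e^j=w^j-w'^j$. Given $\mathcal F_{J-1}$, both iterates in round $J$ are Gaussian with covariance $\beta^2\sigma^2I$, and their means differ by $e^J$. Hence

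$$\mathrm{TV}(\mathbb P'',\mathbb P')\le C\,\mathbb E\|e^J\|/\sigma.$$

For $\sigma\le1$, we use the boundedness of the second derivatives of $\Psi$ and $\Psi'$:

$$e^{j+1}=Le^j+O\big(\|w^j-\bar w\|^2+\|w'^j-\bar w\|^2\big).$$

Thus $\mathbb E\|e^J\|\le C\sum_{j<J}q^{J-1-j}(q_1^{2j}+\sigma^2)\le C\sigma^2$ when $C_1$ is large enough.

For $\sigma>1$, both updates equal $w\mapsto\big(I-\eta\mu\sum_i\omega_i\operatorname{diag}(u_i)\big)w$ plus a bounded map. This matrix has norm below one by A1, so $\|e^J\|\le C$.

Combining these bounds with Eq. (24) and Pinsker's inequality gives

$$\mathrm{TV}(\mathbb P,\mathbb P')\le C\sqrt{T/\tau_d(\sigma)}+C\min(\sigma,1/\sigma).\tag{25}$$

If $1\le T\le c\,\tau_d(\sigma)$, then $\tau_d(\sigma)\ge1/c$. Both terms are therefore at most $0.05$ when $c$ is small enough. Finally, the events of success for $Z$ and for $Z'$ are disjoint, so the two success probabilities sum to at most $1.1$. Theorem 2 follows. ∎

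## 5 Numerical Illustration and Analysis

Table 1 evaluates the definitions in Section 2.4 for $M=100$. It involves no simulation. For values of $K$ between the two ranges in a row, Theorem 2 places the reconstruction time between the two orders.

**Table 1. Sample sizes $K$ with reconstruction time of the stated order ($M=100$)**

| Uploaded coordinates $s$ | $\sigma^2+\sigma^{-2}$ | $\sigma^2+\sigma^{-4}$ |
|---|---|---|
| 1 | none | 4–1 368 |
| 2 | 4–100 | 103–3 085 |
| 10 | 4–100 | 471–15 086 |
| 50 | 4–1 134 | 1 535–42 418 |
| 100 | 4–1 368 | 1 769–45 581 |

The mask has a limited effect on the exponent. For $4\le K\le100$, hiding 98 of the 100 coordinates gives the same order in $\sigma$ as hiding none, although the constants may differ.

For large noise, the listening time grows as $\sigma^2$, in agreement with the leakage measure $s/(K\sigma^2)$. For small noise, the measure and the listening time move in conflicting ways: raising $\sigma$ lowers the measured leakage but shortens the attack. The movement of the model is essential to this. If the server kept broadcasting $\bar w$, the two data sets in Theorem 2(b) would produce identically distributed uploads forever.

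These results are consistent with DP, which controls the worst pair of neighboring data sets. Theorem 2(b) concerns an attacker who must find all the samples. It does not say that small noise protects each individual sample.

## 6 Conclusions

We studied a passive eavesdropper that overhears masked noisy gradients after convergence in full-batch regularized logistic regression. Under A1 and A2, and for almost all data, the reconstruction time lies between constant multiples of $\tau_{d_-}(\sigma)$ and $\tau_{d_+}(\sigma)$. The two orders agree for $4\le K\le M$ and for a density-one set of larger $K$. The time diverges both for large noise and for vanishing noise.

The exact exponent for the remaining $K$ is open. We have not tracked the dependence of the constants on the dimension or the data, and we make no claim about the cost of solving Eq. (6). The lower bound does not cover mini-batch training or an eavesdropper that also records the initial transient.
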